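\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{tcolorbox}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\def\R{\mathbb{R}}
\def\ve{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}

\title{Simple MPEC and Monotone Plus Maps:\\ Optimal Algorithms and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple MPEC asks for a minimizer of a convex function over the solution set of a monotone variational inequality. The algorithm of Dempe, Dinh, Dutta and Pandit was analysed for monotone plus maps. We determine what this assumption is worth. To each continuous monotone map on a compact convex set we attach a modulus, which tends to zero exactly when the map is monotone plus. Given bounds on this modulus and on the modulus of continuity, we find, up to absolute constants, the dimension-free number of evaluations of the map needed to reach objective value at most $f^*+\ve$ and dual gap at most $\delta$, for small $\ve$ and $\delta$. For Lipschitz maps and $\ve=\delta$ it ranges from $\delta^{-2}$ for general monotone maps to $\delta^{-3/2}$ for cocoercive maps, although the new modulus does not affect the cost of the variational inequality itself. The upper bound comes from an explicit algorithm with a checkable stopping criterion. The lower bound holds for randomized methods and a linear objective.
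\end{abstract}

\section{Introduction}

This article is about the cost of solving the simple MPEC problem (SMPEC for short),
\[
\min f(x)\quad\mbox{subject to}\quad x\in S_0:=\mbox{sol(VI}(F,C)).
\]
Here $S_0$ consists of those $x\in C$ for which $\ip{F(x)}{y-x}\ge0$ for all $y\in C$. We write $f^*$ for the optimal value and $S_1$ for the set of minimizers. For a pair of points $x,y$ we abbreviate $\Delta x=x-y$ and $\Delta F=F(x)-F(y)$. The following hypotheses are in force throughout. The three bounds in them can always be achieved by scaling.

\medskip
\noindent$(H_C)$ The set $C\subset\R^n$ is nonempty, compact and convex, with diameter at most $1$.

\noindent$(H_f)$ The function $f:\R^n\to\R$ is convex, and its subgradients at points of $C$ have norm at most $1$.

\noindent$(H_F)$ The map $F$ is continuous, with $\ip{\Delta F}{\Delta x}\ge0$ and $\|\Delta F\|\le1$ on $C$.
\medskip

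\noindent Then $S_0$ is nonempty, compact and convex. The dual gap function
\[
g_D(x)=\sup_{y\in C}\ip{F(y)}{x-y}
\]
is convex, continuous and non-negative on $C$, and its zeros in $C$ are the points of $S_0$; see \cite[Chapter 2]{FP}. As in \cite{KY,SY}, we measure accuracy by $f$ and $g_D$. A point $x\in C$ is an {\it $(\ve,\delta)$-solution} if
\[
f(x)\le f^*+\ve\quad\mbox{and}\quad g_D(x)\le\delta .
\]
The first inequality is one-sided, so $f(x)$ may lie below $f^*$.

Dempe, Dinh, Dutta and Pandit \cite{DDDP1,DDDP2} used $g_D$ to rewrite (SMPEC) as a simple bilevel problem. Since $g_D$ is hard to compute, they also gave an implicit scheme which works directly with $F$. They proved its convergence when $F$ is {\it monotone plus}, that is, when $\ip{\Delta F}{\Delta x}=0$ implies $\Delta F=0$. They regarded this hypothesis as the price of avoiding $g_D$ and asked for its removal. They also sought implementable schemes and stopping criteria which need no Lipschitz assumption. Averaged regularization methods are now known to converge without the monotone plus property \cite{KY,SY}, which may suggest that the property is irrelevant. We show that a quantitative form of it governs the complexity of the problem.

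Let us introduce the tools that we need. For $t>0$ put
\begin{eqnarray*}
\sigma_F(t)&=&\sup\{\|\Delta F\|:\ x,y\in C,\ \|\Delta x\|\le t\},\\
\omega_F(t)&=&\sup\{\|\Delta F\|:\ x,y\in C,\ \ip{\Delta F}{\Delta x}\le t\,\|\Delta F\|\}.
\end{eqnarray*}
The first function is the modulus of continuity. In the second, only the component of $\Delta x$ along $\Delta F$ is required to be small, so $\sigma_F\le\omega_F$. We call $\omega_F$ the {\it monotone plus modulus}. We shall see that $\omega_F(0+)=0$ exactly for monotone plus maps, and that $\omega_F(t)\le t$ for all $t$ exactly for {\it cocoercive} maps, meaning those with $\ip{\Delta F}{\Delta x}\ge\|\Delta F\|^2$.

By a {\it modulus} we mean a non-decreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(1)=1$ and $\omega(t)/t$ is non-increasing. The function $t\mapsto t\omega(t)$ is then an increasing bijection of $(0,\infty)$, and we denote its inverse by $r_\omega$. The definition gives
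\begin{equation}\label{mod1}
\omega(s)\min\{1,t/s\}\le\omega(t)\le\omega(s)\max\{1,t/s\}\qquad(s,t>0),
\end{equation}
and consequently
\begin{equation}\label{mod2}
\sqrt L\,r_\omega(s)\le r_\omega(Ls)\le L\,r_\omega(s)\quad(L\ge1),\qquad s\le r_\omega(s)\le\sqrt s\quad(s\le1).
\end{equation}
For moduli $\sigma\le\omega$, let $\mathcal P(\sigma,\omega)$ be the class of all problems, in all dimensions, with $\sigma_F\le\sigma$ and $\omega_F\le\omega$. The choice $\omega\equiv1$ imposes nothing beyond $(H_F)$.

A {\it method} knows $C$, $f$, the moduli and the tolerances, and may use randomness. It learns about $F$ only by evaluating it at points of $C$. Let $N(\ve,\delta)$ be the least number of evaluations with which some method returns an $(\ve,\delta)$-solution, with probability at least $1/2$, for every problem in $\mathcal P(\sigma,\omega)$. Let $N_{\rm VI}(\delta)$ be the same number when only $g_D(x)\le\delta$ is demanded. Our main result, Theorem \ref{main}, states that for all moduli $\sigma\le\omega$ and all small $\ve,\delta>0$,
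\begin{equation}\label{law}
N_{\rm VI}(\delta)\asymp r_\sigma(\delta)^{-2},\qquad
N(\ve,\delta)\asymp N_{\rm VI}\big(\delta\max\{\ve,r_\omega(\delta)\}\big).
\end{equation}
The symbol $\asymp$ means equality up to absolute constant factors. Thus $\omega$ plays no role when one looks for some solution of the variational inequality, but it determines the extra cost of selecting the best one. For $\ve\le\delta$ the orders are as follows, with the moduli given for $t\le1$.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcccc}
\hline
Maps&$\sigma(t)$&$\omega(t)$&VI&SMPEC\\
\hline
Lipschitz, monotone&$t$&$1$&$\delta^{-1}$&$\delta^{-2}$\\
Lipschitz, $0<\mu<1$&$t$&$t^\mu$&$\delta^{-1}$&$\delta^{-\frac{2+\mu}{1+\mu}}$\\
Cocoercive&$t$&$t$&$\delta^{-1}$&$\delta^{-3/2}$\\
H\"older, $0<\mu\le\nu\le1$&$t^\nu$&$t^\mu$&$\delta^{-\frac2{1+\nu}}$&$\delta^{-\frac{2(2+\mu)}{(1+\mu)(1+\nu)}}$\\
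\hline
\end{tabular}
\end{center}

The usual approach to (SMPEC) is penalization, which goes back to Cabot \cite{Cabot}, Solodov \cite{Solodov} and Facchinei et al.\ \cite{FPSL}. For $\ve=\delta$, Kaushik and Yousefian \cite{KY} proved the bound $O(\delta^{-4})$. The closest earlier work is that of Samadi and Yousefian \cite{SY}. For Lipschitz $F$ and smooth $f$ they obtained the errors $O(k^{b-1})$ and $O(k^{-b})$ at the two levels after $k$ steps, for any $b\in(0,1)$, and hence the bound $O(\delta^{-2})$. Under additional geometric assumptions on the lower level, further rates are given in \cite{SY} and by Bo\c t, Chenchene and Hulett \cite{BCH1,BCH2}. We make no assumption of that kind. We know of no earlier result in which cocoercivity or the monotone plus property alone improves the order $\delta^{-2}$. For the smooth simple bilevel problem, Zhang et al.\ \cite{ZCXZ} reach the single level order $\delta^{-1/2}$ up to a logarithm. By (\ref{law}), the single level order is out of reach for (SMPEC), even for cocoercive maps. The order of $N_{\rm VI}$ is classical for Lipschitz maps \cite{Nem,NY}, and the upper bound for H\"older maps is in \cite{SGD}.

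Our algorithm does not penalize. It uses the extragradient step of Korpelevich \cite{Kor}, a step size test of the universal type \cite{Nes,SGD}, and affine certificates and cuts as in \cite{NOR,SS}. The alternation between the two levels, and the counter which ends it, follow the switching subgradient method \cite{Pol,BDG}. The new ingredients are a bound on $g_D$ in a whole neighbourhood of a certified point, and an averaging step which pays for each new certificate. The lower bound hides coordinates one after another, as in \cite{NY,WS}. It combines a non-gradient smoothing of the maximum function, related to the shift operators used for fixed point problems in \cite{PR}, with a triangular map which amplifies the resulting error.

The article is organised as follows. In section 2 we study the modulus $\omega_F$ and show how to bound $g_D$ without computing it. Section 3 contains the algorithm, including a version which needs neither modulus. In section 4 we prove the lower bounds and complete the proof of (\ref{law}). The results are theoretical. We have neither optimized the constants nor run numerical experiments, and the lower bounds use a dimension which grows polynomially with the number of evaluations.

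\section{Monotone Plus Maps, Dual Gap Function and Certificates}

The modulus $\omega_F$ enters our estimates through the inequality
\begin{equation}\label{key}
\|\Delta F\|\le\omega_F(t)+\frac1t\ip{\Delta F}{\Delta x}\qquad(x,y\in C,\ t>0).
\end{equation}
Indeed, both terms on the right are non-negative. If $\ip{\Delta F}{\Delta x}\le t\|\Delta F\|$ the first term suffices, and otherwise the second does. The next proposition explains the name of $\omega_F$, and shows that the regularity required of a modulus costs only a constant factor.

\begin{Proposition}\label{moduli}
\begin{enumerate}[(a)]
\item $F$ is monotone plus on $C$ if and only if $\omega_F(0+)=0$.
\item $F$ is cocoercive on $C$ if and only if $\omega_F(t)\le t$ for all $t>0$.
\item If $\max_{x,y\in C}\|\Delta F\|=1$, there are moduli $\sigma\le\omega$ with $\sigma_F\le\sigma\le2\sigma_F$ and $\omega_F\le\omega\le6\omega_F$.
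\end{enumerate}
\end{Proposition}

\begin{proof}
(a) If $\omega_F(0+)=0$, then (\ref{key}) shows that $F$ is monotone plus. If $\omega_F(0+)>c>0$, there are pairs with $\|\Delta F\|\ge c$ and $\ip{\Delta F}{\Delta x}\to0$. An accumulation point of these pairs violates the monotone plus property.

(b) Cocoercivity clearly gives $\omega_F(t)\le t$. For the converse, take a pair with $\Delta F\ne0$ and let $t$ decrease to $\ip{\Delta F}{\Delta x}/\|\Delta F\|$.

(c) Let $L\ge1$ and $\ip{\Delta F}{\Delta x}\le Lt\|\Delta F\|$. Divide the segment $[x,y]$ into $k=\lceil2L\rceil\le3L$ equal parts and add the inequalities (\ref{key}) for these parts. This gives
\[
\|\Delta F\|\le k\,\omega_F(t)+\frac1{kt}\ip{\Delta F}{\Delta x}\le3L\,\omega_F(t)+\frac12\|\Delta F\|.
\]
Hence $\omega_F(Lt)\le6L\,\omega_F(t)$. Subdivision also gives $\sigma_F(Lt)\le2L\,\sigma_F(t)$. Now take $\omega(t)=\sup_{L\ge1}\omega_F(Lt)/L$ and $\sigma(t)=\sup_{L\ge1}\sigma_F(Lt)/L$. The function $\omega$ is non-decreasing, $\omega(1)=1$, and $\omega(t)/t=\sup_{s\ge t}\omega_F(s)/s$ is non-increasing. The same holds for $\sigma$.
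\end{proof}

Until the end of section 3 we consider a problem in $\mathcal P(\sigma,\omega)$ and a parameter $\alpha\in(0,1]$. The following procedure takes extragradient steps from a point $a$ and watches whether they leave the ball of radius $\rho$ around $a$.

\begin{tcolorbox}
\noindent{\bf Procedure Probe$(a,\rho)$}, for $a\in C$ and $\rho\in[\sqrt\alpha,1]$

\smallskip
Step 0. Put $\Gamma=\rho^2/(4\alpha)$, $\gamma=\Gamma$, $u_0=a$ and $i=0$.

\smallskip
Step 1. Compute $y=P_C(u_i-\gamma F(u_i))$. Halve $\gamma$ and recompute $y$ until
\begin{equation}\label{test}
\gamma\|F(y)-F(u_i)\|\le\max\{\tfrac12\|y-u_i\|,\sqrt{\gamma\alpha}\}.
\end{equation}
Put $\gamma_i=\gamma$, $y_i=y$ and $u_{i+1}=P_C(u_i-\gamma_iF(y_i))$.

\smallskip
Step 2. If $\|u_{i+1}-a\|>\rho$, the probe {\it fails} and returns $a^+=\frac12(a+u_{i+1})$.

\smallskip
Step 3. If $\gamma_0+\dots+\gamma_i<\Gamma$, increase $i$ by one and go to Step 1. Otherwise the probe {\it succeeds} and returns
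\[
\ell(\cdot)=\frac1\Gamma\sum_i\gamma_i\ip{F(y_i)}{\cdot-y_i},\qquad\hat y=\frac1\Gamma\sum_i\gamma_iy_i .
\]
\end{tcolorbox}

\noindent Here $P_C$ is the projection onto $C$. Both $\Gamma$ and all earlier step sizes are integer multiples of the current $\gamma$. Therefore $\sum_i\gamma_i$ never exceeds $\Gamma$, and it equals $\Gamma$ in a successful probe.

\begin{Lemma}\label{probe}
A probe uses at most $3\rho^2/r_\sigma(\alpha)^2$ evaluations of $F$. Moreover:
\begin{enumerate}[(a)]
\item If it fails, then $\|a^+-v\|^2\le\|a-v\|^2-\rho^2/8$ for all $v\in S_0$.
\item If it succeeds, then $\ell\le0$ on $S_0$, $\ell\ge-5\alpha/\rho$ on $C$, and $\|y_i-a\|\le3\rho$ for all $i$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Put $r=r_\sigma(\alpha)$, so that $\sigma(r)=\alpha/r$ and $r\le\sqrt\alpha\le\rho$. We claim that (\ref{test}) holds when $\gamma\le r^2/(2\alpha)$. Let $t=\|y-u_i\|$. If $t\ge r$, the left side of (\ref{test}) is at most $\gamma\sigma(r)t/r\le t/2$ by (\ref{mod1}). If $t<r$, it is at most $\gamma\alpha/r\le\sqrt{\gamma\alpha}$. This proves the claim. It follows that $\gamma\ge r^2/(4\alpha)$ throughout. So there are at most $\rho^2/r^2$ steps, with two evaluations each, and at most $\log_2(\rho^2/r^2)$ halvings, with one evaluation each.

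Let $v\in C$. The two projections in Step 1 satisfy
\begin{eqnarray*}
\gamma_i\ip{F(y_i)}{u_{i+1}-v}&\le&\ip{u_i-u_{i+1}}{u_{i+1}-v},\\
\gamma_i\ip{F(u_i)}{y_i-u_{i+1}}&\le&\ip{u_i-y_i}{y_i-u_{i+1}}.
\end{eqnarray*}
Adding these and expanding the inner products, we get
\begin{eqnarray*}
2\gamma_i\ip{F(y_i)}{y_i-v}&\le&\|u_i-v\|^2-\|u_{i+1}-v\|^2-\|y_i-u_i\|^2\\
&&-\ \|y_i-u_{i+1}\|^2+2\gamma_i\ip{F(y_i)-F(u_i)}{y_i-u_{i+1}}.
\end{eqnarray*}
The second line is at most $\gamma_i^2\|F(y_i)-F(u_i)\|^2$, which is at most $\|y_i-u_i\|^2+\gamma_i\alpha$ by (\ref{test}). Let $u$ be the last point $u_{i+1}$ of the probe. Summation gives
\begin{equation}\label{eg}
2\sum_i\gamma_i\ip{F(y_i)}{y_i-v}\le\|a-v\|^2-\|u-v\|^2+\frac{\rho^2}4 .
\end{equation}
Note also that $\ip{F(y_i)}{y_i-v}\ge\ip{F(v)}{y_i-v}\ge0$ for $v\in S_0$.

(a) For $v\in S_0$, (\ref{eg}) yields $\|u-v\|^2\le\|a-v\|^2+\rho^2/4$. Since $\|u-a\|>\rho$,
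\[
\|a^+-v\|^2=\tfrac12\|a-v\|^2+\tfrac12\|u-v\|^2-\tfrac14\|u-a\|^2\le\|a-v\|^2-\rho^2/8 .
\]

(b) We have just seen that $\ell\le0$ on $S_0$. All points $u_i$ are now within distance $\rho$ of $a$. By $(H_C)$ the right side of (\ref{eg}) is at most $2\rho+\rho^2/4$, so $-\ell(v)\le4\alpha/\rho+\alpha/2\le5\alpha/\rho$. Finally, (\ref{test}) and the nonexpansiveness of $P_C$ give
\[
\|y_i-u_{i+1}\|\le\max\{\tfrac12\|y_i-u_i\|,\tfrac12\rho\}\le\tfrac12\|y_i-u_{i+1}\|+\rho .
\]
Hence $\|y_i-u_{i+1}\|\le2\rho$ and $\|y_i-a\|\le3\rho$.
\end{proof}

A successful probe bounds the dual gap at $\hat y$ in the usual way. The monotone plus modulus extends this bound to all points near $a$ which satisfy one linear inequality. This leaves room to decrease $f$ without evaluating $F$ again.

\begin{Lemma}\label{cert}
Suppose that Probe$(a,\rho)$ succeeds. Then $g_D(\hat y)\le5\alpha/\rho$. Further, every $x\in C$ with $\|x-a\|\le\rho$ and $\ell(x)\le0$ satisfies $\|x-\hat y\|\le4\rho$ and
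\[
g_D(x)\le\frac{5\alpha}\rho+16\rho\,\omega(\rho).
\]
\end{Lemma}

\begin{proof}
Let $v\in C$. Monotonicity gives $\ip{F(v)}{\hat y-v}\le-\ell(v)\le5\alpha/\rho$. By Lemma \ref{probe}(b) we have $\|x-y_i\|\le4\rho$ for all $i$, and so $\|x-\hat y\|\le4\rho$. Now (\ref{key}) with $t=4\rho$ shows that
\begin{eqnarray*}
\ip{F(v)-F(y_i)}{x-v}&\le&4\rho\|F(v)-F(y_i)\|-\ip{F(v)-F(y_i)}{v-y_i}\\
&\le&4\rho\,\omega(4\rho)\ \le\ 16\rho\,\omega(\rho).
\end{eqnarray*}
Averaging with the weights $\gamma_i/\Gamma$, we obtain
\[
\ip{F(v)}{x-v}\le\ell(x)-\ell(v)+16\rho\,\omega(\rho)\le5\alpha/\rho+16\rho\,\omega(\rho).\qedhere
\]
\end{proof}

\section{Algorithm and Stopping Criterion for the Simple MPEC Problem}

The algorithm keeps an iterate $x$ and anchors $a_1,\dots,a_J$, one for each of $J$ given radii. The reader may first think of $J=1$. While $x$ stays near certified anchors, it takes subgradient steps for $f$. When it moves too far from an anchor, the two points are merged and that anchor is probed again. A counter $W$ records the progress which these operations guarantee.

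\begin{tcolorbox}
\noindent{\bf Algorithm for the (SMPEC) problem}

\smallskip
The inputs are $\alpha,\ve\in(0,1]$ and radii $\rho_1,\dots,\rho_J\in[\sqrt\alpha,1]$.

\smallskip
Step 0. Choose $x\in C$. Put $a_1=\dots=a_J=x$, $W=0$ and $k=0$. Declare all indices $j$ open.

\smallskip
Step 1 (stopping criterion). If $W>2$, stop and return
\[
\bar x=\frac1k(x_1+\dots+x_k),\qquad\bar z=\frac1k(z_1+\dots+z_k).
\]

Step 2. If no index is open, go to Step 3. Otherwise run Probe$(a_j,\rho_j)$ for an open $j$. If it fails, replace $a_j$ by $a^+$ and add $\rho_j^2/(8J)$ to $W$. If it succeeds, store its output as $(\ell_j,\hat y_j)$ and close $j$. Go to Step 1.

\smallskip
Step 3. Replace $x$ by its projection onto
\[
K=\{v\in C:\ \ell_1(v)\le0,\dots,\ell_J(v)\le0\}.
\]
If $\|x-a_j\|\le\rho_j$ for all $j$, go to Step 4. Otherwise choose $j$ with $\|x-a_j\|>\rho_j$ and replace both $x$ and $a_j$ by $(Jx+a_j)/(J+1)$. Open $j$, add $\rho_j^2/(8J)$ to $W$ and go to Step 1.

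\smallskip
Step 4. Increase $k$ by one, put $x_k=x$ and $z_k=\hat y_1$, and choose $\xi_k\in\partial f(x_k)$. Replace $x$ by $x_k-\ve\xi_k$, add $\ve^2$ to $W$ and go to Step 1.
\end{tcolorbox}

\noindent Apart from values of $F$ and subgradients of $f$, the algorithm needs only projections onto $C$ and onto $C$ cut by $J$ half-spaces. It never uses $g_D$, $f^*$ or $\sigma$. The set $K$ is nonempty, since it contains $S_0$ by Lemma \ref{probe}(b).

\begin{Theorem}\label{upper}
For every problem in $\mathcal P(\sigma,\omega)$, the algorithm stops with $k\ge1$ after at most $51J/r_\sigma(\alpha)^2$ evaluations of $F$ and at most $2\ve^{-2}+1$ subgradients of $f$. Its outputs lie in $C$ and satisfy
\begin{eqnarray}
f(\bar x)\le f^*+\ve,&&g_D(\bar x)\le\min_j\Big\{\frac{5\alpha}{\rho_j}+16\rho_j\,\omega(\rho_j)\Big\},\label{outx}\\
f(\bar z)\le f^*+\ve+4\rho_1,&&g_D(\bar z)\le\frac{5\alpha}{\rho_1}.\label{outz}
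\end{eqnarray}
\end{Theorem}

\begin{proof}
Each probe with index $j$, except the first one, is preceded by its own increment $\rho_j^2/(8J)$ of $W$. Probes start only while $W\le2$. So the squared radii of all probes add up to at most $J+16J$, and Lemma \ref{probe} gives the bound on the evaluations. Step 4 is executed at most $2\ve^{-2}+1$ times, and every merging increases $W$ by at least $\alpha/(8J)$. Hence the algorithm stops.

Fix $v\in S_0$ and consider
\[
V=\|x-v\|^2+\frac1J\sum_{j=1}^J\|a_j-v\|^2 .
\]
At the start $V+W\le2$. Step 2 does not increase $V+W$, by Lemma \ref{probe}(a). Neither does the projection in Step 3, because $v\in K$. For the merged point $x'=(Jx+a_j)/(J+1)$ we have
\[
\Big(1+\frac1J\Big)\|x'-v\|^2=\|x-v\|^2+\frac1J\|a_j-v\|^2-\frac{\|x-a_j\|^2}{J+1}.
\]
Thus merging lowers $V$ by at least $\rho_j^2/(2J)$, which exceeds the increment of $W$. In Step 4, since $\|\xi_k\|\le1$, the sum $V+W$ changes by at most $2\ve^2-2\ve\ip{\xi_k}{x_k-v}$. At termination we therefore have
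\[
2<W\le V+W\le2+2\ve\sum_{i=1}^k\big(\ve-\ip{\xi_i}{x_i-v}\big).
\]
This shows that $k\ge1$ and
\begin{equation}\label{avg}
\frac1k\sum_{i=1}^k\ip{\xi_i}{x_i-v}<\ve\qquad\mbox{for all }v\in S_0 .
\end{equation}
Taking $v\in S_1$ and using the convexity of $f$, we get $f(\bar x)\le f^*+\ve$.

When a point $x_i$ is recorded, every anchor has a successful probe, and $x_i$ meets the hypotheses of Lemma \ref{cert} for all $j$. As $g_D$ is convex, that lemma gives both bounds on $g_D$. It also gives $\|\bar x-\bar z\|\le4\rho_1$, and $(H_f)$ then yields the bound on $f(\bar z)$.
\end{proof}

\begin{Corollary}\label{tuned}
Let $\ve,\delta\in(0,1]$ and $\alpha^*=\delta\max\{\ve,r_\omega(\delta)\}$. With $J=1$ and inputs depending only on $\ve$, $\delta$ and $\omega$, the algorithm finds an $(\ve,\delta)$-solution of any problem in $\mathcal P(\sigma,\omega)$. It uses $O(r_\sigma(\alpha^*)^{-2})$ evaluations of $F$ and $O(\ve^{-2})$ subgradients, with absolute constants.
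\end{Corollary}

\begin{proof}
If $\ve\le r_\omega(\delta)$, take $\rho_1=r_\omega(\delta/32)$ and $\alpha=\rho_1\delta/32$. By (\ref{outx}), $\bar x$ is an $(\ve,\delta)$-solution. If $\ve>r_\omega(\delta)$, take $\rho_1=\ve/5$ and $\alpha=\rho_1\delta/5$, and run the algorithm with $\ve/5$ in place of $\ve$. By (\ref{outz}), $\bar z$ is an $(\ve,\delta)$-solution. In both cases (\ref{mod2}) gives $\alpha^*/1024\le\alpha\le\rho_1^2$. So the inputs are admissible, and $r_\sigma(\alpha)\ge r_\sigma(\alpha^*)/1024$.
\end{proof}

In practice $\omega$ may be unknown. This is the reason for allowing several radii.

\begin{Corollary}\label{free}
Let $\alpha,\ve\in(0,1]$, and take as radii all numbers $1,\frac12,\frac14,\dots$ which are at least $\sqrt\alpha$. Then the following holds for every class $\mathcal P(\sigma,\omega)$ containing the problem. If $\delta\in(0,1]$ is defined by $\delta\,r_\omega(\delta)=\alpha$, then $\bar x$ is an $(\ve,69\delta)$-solution, and it is found with $O(r_\sigma(\alpha)^{-2}\log(2/\alpha))$ evaluations of $F$.
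\end{Corollary}

\begin{proof}
We have $J\le1+\frac12\log_2(1/\alpha)$. By (\ref{mod2}) the number $\rho=r_\omega(\delta)$ lies in $[\sqrt\alpha,1]$, so some radius lies in $[\rho,2\rho]$. For this radius the bound in (\ref{outx}) is at most $5\delta+64\delta$.
\end{proof}

Every problem satisfying our hypotheses lies in $\mathcal P(1,1)$, where $\delta=\sqrt\alpha$. Compactness then shows that the output of Corollary \ref{free} satisfies $d(\bar x,S_1)\to0$ as $\alpha,\ve\to0$, whether or not $F$ is monotone plus.

We also note that the upper level may be a hemivariational inequality, as in \cite{FPSL}. Suppose that $H$ is monotone and that Step 4 uses $\xi_k\in H(x_k)+\partial f(x_k)$ with $\|\xi_k\|\le1$. The counts and the bounds on $g_D$ are unchanged, and (\ref{avg}) gives $\ip{H(v)}{\bar x-v}+f(\bar x)-f(v)\le\ve$ for all $v\in S_0$.

\section{Lower Bound for the Simple MPEC Problem}

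We now show that the number of evaluations in Corollary \ref{tuned} cannot be improved. Three lemmas prepare the proof.

The first provides a Lipschitz substitute for the rule which selects the first smallest coordinate of a vector. For $\zeta\in\R^k$ define $p(\zeta)\in\R^k$ by
\[
M_0=1+\min_i\zeta_i,\qquad M_i=\min\{M_{i-1},\zeta_i\},\qquad p_i=M_{i-1}-M_i\quad(1\le i\le k).
\]

\begin{Lemma}\label{selector}
The entries of $p(\zeta)$ are non-negative and add up to $1$, and
\[
-\ip{p(\zeta)-p(\zeta')}{\zeta-\zeta'}\ge\tfrac12\|p(\zeta)-p(\zeta')\|^2 .
\]
If $\zeta_i\ge\zeta_l$ for all $i>l$, then $p(\zeta)=(p(\zeta_1,\dots,\zeta_l),0,\dots,0)$.
\end{Lemma}

\begin{proof}
The first assertion holds because $M_k=\min_i\zeta_i=M_0-1$. In the situation of the last assertion, the minimum is attained among the first $l$ entries, so $M_l=\dots=M_k$ and the claim follows.

For the inequality, observe that $p_i$ and $\zeta_i-M_i$ are non-negative and have product zero. The same is true of the quantities $p_i'$ and $\zeta_i'-M_i'$ which belong to $\zeta'$. With $D_i=M_i-M_i'$ this gives $(p_i-p_i')(\zeta_i-\zeta_i'-D_i)\le0$. Since $p_i-p_i'=D_{i-1}-D_i$, we obtain
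\[
\ip{p-p'}{\zeta-\zeta'}\le\sum_{i=1}^k(D_{i-1}-D_i)D_i=\tfrac12(D_0^2-D_k^2)-\tfrac12\|p-p'\|^2 .
\]
Finally, $D_0=D_k$.
\end{proof}

We next describe the hard problems. They depend on parameters $\rho\in(0,1/100]$, $h\in(0,1/17]$, $\kappa\ge0$ and $\eta>0$. Put
\[
m=\Big\lfloor\frac1{144h^2}\Big\rfloor\ge2,\qquad\theta=\min\Big\{\frac\rho{100},\frac h{2m+2}\Big\},\qquad d=\Big\lceil\frac{16m(m+1)}{\theta^2}\Big\rceil .
\]
The variable is $x=(s,w,z)\in\R\times\R^d\times\R^{m\times d}$, with the Euclidean norm, and
\[
C=\{x:\ |s|\le\tfrac14,\ \|w\|\le\tfrac14,\ \|z\|\le\tfrac14\},\qquad f(x)=-s .
\]
The map $F$ depends on hidden indices $j_0,j_1,\dots,j_m\in\{1,\dots,d\}$. Let
\[
\zeta_i=\frac{z_{i,j_i}}h+\frac i{m+1}\quad(1\le i\le m),\qquad\zeta_{m+1}=1,\qquad p=p(\zeta_1,\dots,\zeta_{m+1}),
\]
\[
\tau=4\rho\,p_{m+1},\qquad b=w_{j_0},\qquad\beta={\rm sign}(b)\max\{|b|-\theta,0\}.
\]
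Writing $e_j$ and $e_{i,j}$ for coordinate vectors, we define
\begin{equation}\label{hard}
F(x)=\Big(\kappa[(1+\rho)s-2\beta+\tau],\ \ \kappa[(1+\rho)w-\tau e_{j_0}],\ \ -\eta\sum_{i=1}^mp_i\,e_{i,j_i}\Big).
\end{equation}

The idea is as follows. There is a solution with $s\approx b\approx4\rho$, so a method has to make $s$ positive. To keep the dual gap small it must then move the hidden coordinate $b$ as well. But $j_0$ becomes visible only when $\tau\ne0$, and for this the indices $j_1,\dots,j_m$ must first be found one at a time.

\begin{Lemma}\label{member}
Let $\sigma\le\omega$ be moduli, and suppose that
\begin{equation}\label{cond}
32\kappa\rho^2\le\eta h,\qquad4\sqrt2\,\kappa\rho\le\eta,\qquad64\kappa\le\omega(\rho),\qquad64\eta\le\sigma(h).
\end{equation}
Then the problem defined above belongs to $\mathcal P(\sigma,\omega)$.
\end{Lemma}

\begin{proof}
The hypotheses $(H_C)$ and $(H_f)$ are clear, and $F$ is continuous. For two points of $C$ put $X=\|(\Delta s,\Delta w)\|$ and $Y=\|\Delta p\|$. By Lemma \ref{selector},
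\begin{equation}\label{XY}
X\le\min\{1,\|\Delta x\|\},\qquad Y\le2\min\{1,\|\Delta x\|/h\}.
\end{equation}
As $\Delta\zeta_{m+1}=0$, the third block of (\ref{hard}) contributes $-\eta h\ip{\Delta p}{\Delta\zeta}\ge\frac12\eta hY^2$ to $\ip{\Delta F}{\Delta x}$. Next, $\Delta\beta=c\,\Delta b$ for some $c\in[0,1]$, and
\begin{eqnarray*}
(\Delta s)^2+(\Delta b)^2-2c\,\Delta s\,\Delta b&=&c(\Delta s-\Delta b)^2+(1-c)\big((\Delta s)^2+(\Delta b)^2\big)\\
&\ge&\tfrac12(\Delta s-\Delta b)^2 .
\end{eqnarray*}
So the first two blocks contribute at least
\[
\kappa\big[\rho X^2+\tfrac12(\Delta s-\Delta b)^2+\Delta\tau\,(\Delta s-\Delta b)\big]\ge\kappa\rho X^2-\tfrac12\kappa(\Delta\tau)^2 .
\]
Using $|\Delta\tau|\le4\rho Y$ and the first two conditions in (\ref{cond}), we arrive at
\begin{eqnarray}
\ip{\Delta F}{\Delta x}&\ge&\kappa\rho X^2+\tfrac14\eta hY^2,\label{low}\\
\|\Delta F\|&\le&(3+\rho)\kappa X+4\sqrt2\,\kappa\rho Y+\eta Y\ \le\ 4\kappa X+2\eta Y.\label{up}
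\end{eqnarray}
In particular $F$ is monotone. If $\|\Delta x\|\le t$, then (\ref{XY}), (\ref{up}), (\ref{cond}) and (\ref{mod1}) give
\begin{equation}\label{cont}
\|\Delta F\|\le4\kappa\min\{1,t\}+4\eta\min\{1,t/h\}\le\sigma(t)/8 .
\end{equation}
This proves $(H_F)$ and $\sigma_F\le\sigma$. Now let $\ip{\Delta F}{\Delta x}\le t\|\Delta F\|$ with $\Delta F\ne0$. We distinguish two cases.

\noindent{\bf Case (a):} $4\kappa X\ge2\eta Y$. Then $\|\Delta F\|\le8\kappa X$, and (\ref{low}) gives $X\le8t/\rho$. Hence $\|\Delta F\|\le64\kappa\min\{1,t/\rho\}\le\omega(t)$.

\noindent{\bf Case (b):} $4\kappa X<2\eta Y$. Then $\|\Delta F\|\le4\eta Y$, and (\ref{low}) gives $Y\le16t/h$. Hence $\|\Delta F\|\le64\eta\min\{1,t/h\}\le\sigma(t)\le\omega(t)$.
\end{proof}

For $1\le k\le m$, call the coordinates $w_{j_0}$ and $z_{i,j_i}$, $k\le i\le m$, the {\it $k$-hidden entries} of $x$. Call $x$ {\it $k$-blind} if all of them have absolute value at most $\theta$. At such a point $\beta=0$, and the choice of $\theta$ gives $\zeta_i\ge\zeta_k$ for $k<i\le m+1$. By Lemma \ref{selector} we then have $\tau=0$ and $F(x)=F^k(x)$, where
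\[
F^k(x)=\Big(\kappa(1+\rho)s,\ \ \kappa(1+\rho)w,\ \ -\eta\sum_{i=1}^kp_i(\zeta_1,\dots,\zeta_k)\,e_{i,j_i}\Big).
\]
The map $F^k$ is continuous and monotone, and it involves only $j_1,\dots,j_k$.

\begin{Lemma}\label{blind}
Let $j_0,\dots,j_m$ be independent and uniformly distributed. If a method evaluates $F$ at most $m-1$ times and returns a point of $C$, then this point is $m$-blind with probability at least $3/4$.
\end{Lemma}

\begin{proof}
We may fix the random choices of the method and assume that it makes exactly $m-1$ evaluations. Consider an auxiliary run in which the $k$-th query is answered with $F^k$ instead of $F$. Let $x^1,\dots,x^{m-1}$ be its queries and $x^m$ its output. The point $x^k$ depends only on $j_1,\dots,j_{k-1}$, so it is independent of $j_0,j_k,\dots,j_m$.

A point of $C$ has at most $4/\theta^2$ coordinates of absolute value larger than $\theta/2$. Let $E$ be the event that, for every $k$, all $k$-hidden entries of $x^k$ have absolute value at most $\theta/2$. The complement of $E$ has probability at most $4m(m+1)/(d\theta^2)\le1/4$. On $E$ we have $F^k(x^k)=F(x^k)$ for every $k$. By induction the true run then coincides with the auxiliary one, and its output is $m$-blind.
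\end{proof}

We can now prove the main result.

\begin{Theorem}\label{main}
There are absolute constants $c_1,c_2>0$ with the following property. Let $\sigma\le\omega$ be any moduli, let $0<\ve,\delta\le10^{-7}$, and put $\alpha^*=\delta\max\{\ve,r_\omega(\delta)\}$. Then the class $\mathcal P(\sigma,\omega)$ satisfies
\[
\frac{c_1}{r_\sigma(\alpha^*)^2}\le N(\ve,\delta)\le\frac{c_2}{r_\sigma(\alpha^*)^2},\qquad\frac{c_1}{r_\sigma(\delta)^2}\le N_{\rm VI}(\delta)\le\frac{c_2}{r_\sigma(\delta)^2}.
\]
The upper bounds are attained by deterministic methods. The lower bound on $N(\ve,\delta)$ holds already for linear $f$ and in dimension $O(N(\ve,\delta)^6)$, even if $f^*$ is given to the method.
\end{Theorem}

\begin{proof}
The upper bound on $N(\ve,\delta)$ is Corollary \ref{tuned}. For $N_{\rm VI}(\delta)$, run Probe$(a,1)$ with $\alpha=\delta/5$. It cannot fail, by $(H_C)$. Lemma \ref{cert} gives $g_D(\hat y)\le\delta$, and Lemma \ref{probe} gives the number of evaluations.

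\smallskip
\noindent{\bf Lower bound for (SMPEC).} Choose
\[
\rho=\max\{\ve,r_\omega(256\delta)\},\qquad\kappa=\frac{4\delta}\rho,\qquad h=r_\sigma(8192\rho\delta),\qquad\eta=\frac{\sigma(h)}{64}.
\]
By (\ref{mod2}) we have $256\delta\le\rho\le1/100$, and so $h\le\sqrt{8192\rho\delta}\le4\sqrt2\,\rho\le1/17$. Moreover $\eta h=128\rho\delta=32\kappa\rho^2$, which gives $\eta\ge4\sqrt2\,\kappa\rho$. Finally $\rho\,\omega(\rho)\ge256\delta=64\kappa\rho$. Thus (\ref{cond}) holds, and all our problems lie in $\mathcal P(\sigma,\omega)$. They differ only by permutations of the coordinates of $w$ and $z$, so they share the value $f^*$.

We first bound this value. Let $z_{i,j_i}=2h$ for all $i$, with the other entries of $z$ equal to zero. Then $\|z\|=2h\sqrt m\le1/6$, $p_{m+1}=1$ and $\tau=4\rho$. Put
\[
b=\frac{4\rho}{1+\rho},\qquad w=b\,e_{j_0},\qquad s=\frac{2(b-\theta)-4\rho}{1+\rho}.
\]
Since $\rho\le1/100$ and $\theta\le\rho/100$, we have $3\rho\le s\le4\rho$. The point $(s,w,z)$ lies in $C$ and is a zero of $F$. Hence $f^*\le-3\rho$.

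Now let $x=(s,w,z)\in C$ be any $m$-blind point with $f(x)\le f^*+\ve$. Then $s\ge2\rho$ and $w_{j_0}\le\theta$. We test the dual gap at $y=(-\frac14,-\frac14e_{j_0},z)\in C$. The number $\tau$ depends only on $z$, so it vanishes at $y$, while $\beta=-\frac14+\theta$ there. Since $x$ and $y$ have the same third block,
\begin{eqnarray*}
\frac1\kappa\ip{F(y)}{x-y}&=&\Big(\frac{1-\rho}4-2\theta\Big)\Big(s+\frac14\Big)-\frac{1+\rho}4\Big(w_{j_0}+\frac14\Big)\\
&\ge&2\rho\Big(\frac{1-\rho}4-2\theta\Big)-\frac\rho8-\frac{(3+\rho)\theta}4\ \ge\ \frac\rho3 .
\end{eqnarray*}
Thus $g_D(x)\ge4\delta/3$. We have shown that no $m$-blind point is an $(\ve,\delta)$-solution.

By Lemma \ref{blind}, a method with at most $m-1$ evaluations succeeds with probability at most $1/4$ on average over the hidden indices, and therefore also for some fixed choice of them. So $N(\ve,\delta)\ge m\ge1/(288h^2)$. By (\ref{mod2}) we have $\rho\delta\le256\alpha^*$ and $h\le2^{21}r_\sigma(\alpha^*)$, which proves the bound. Since $\rho\ge h/6$, we have $\theta^{-2}=O(m^3)$, and the dimension is $1+(m+1)d=O(m^6)$.

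\smallskip
\noindent{\bf Lower bound for the variational inequality.} Choose $\kappa=0$, $\rho=1/100$, $h=r_\sigma(1024\delta)$ and $\eta=\sigma(h)/64$. Then $h\le1/17$, $\eta h=16\delta$, and (\ref{cond}) holds. Let $y\in C$ have the entries $z_{i,j_i}=2h$ for $i<m$ and $z_{m,j_m}=h/2$, with all other entries zero. At $y$ we have $M_0=2$ and $1\le\zeta_m\le3/2$. So $p_i=0$ for $i<m$, and $p_m=2-\zeta_m\ge1/2$. Every $m$-blind point $x\in C$ therefore satisfies
\[
g_D(x)\ge\ip{F(y)}{x-y}\ge\frac\eta2\Big(\frac h2-\theta\Big)\ge\frac{\eta h}8=2\delta .
\]
As before, $N_{\rm VI}(\delta)\ge m\ge1/(288h^2)$, and $h\le1024\,r_\sigma(\delta)$.
\end{proof}

The table in section 1 follows because $r_\omega(\delta)=\delta^{1/(1+\mu)}$ for $\omega(t)=\min\{t^\mu,1\}$. The theorem also shows that, for small $\alpha$ and small $\ve\le r_\omega(\delta)$, the version in Corollary \ref{free} is optimal up to a logarithmic factor on all the classes at once. A further consequence is that the monotone plus property is exactly what separates the easier classes from the general one.

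\begin{Corollary}
Fix moduli $\sigma\le\omega$. As $\delta\to0$, the number $N(\delta,\delta)$ for $\mathcal P(\sigma,\omega)$ is of smaller order than that for $\mathcal P(\sigma,1)$ if and only if all maps occurring in $\mathcal P(\sigma,\omega)$ are monotone plus on their sets $C$.
\end{Corollary}

\begin{proof}
By Theorem \ref{main} and (\ref{mod2}), the ratio of the two numbers tends to zero if and only if $\delta/r_\omega(\delta)=\omega(r_\omega(\delta))\to0$, that is, $\omega(0+)=0$. In that case all the maps are monotone plus, by Proposition \ref{moduli}(a). If $\omega(0+)=c>0$, the class contains the map $F(x_1,x_2)=c(x_2,-x_1)$ on a disc of diameter $1$, which is not monotone plus.
\end{proof}

The scheme in \cite{DDDP2} is implicit, so one may ask whether implicit steps escape the lower bound. By an {\it implicit step} we mean the following. The method chooses $x\in\R^n$, $\lambda\in(0,1]$ and a convex function $\varphi:\R^n\to\R$, and receives the unique $y\in C$ with
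\[
x-y\in\lambda F(y)+\partial\varphi(y)+N_C(y),
\]
where $N_C$ is the normal cone. Taking a multiple of $f$ for $\varphi$ gives the exact form of the step in \cite{DDDP2}, with step size at most $1$.

\begin{Proposition}
Let $\sigma(t)=\min\{t,1\}$, let $\omega$ be any modulus, let $0<\ve,\delta\le10^{-7}$, and put $N=N(\ve,\delta)$. Suppose that a method uses evaluations and implicit steps, and finds an $(\ve,\delta)$-solution with probability at least $1/2$ throughout $\mathcal P(\sigma,\omega)$. Then it needs at least $cN/\log N$ of these operations in the worst case, where $c>0$ is absolute.
\end{Proposition}

\begin{proof}
We use the problems from the lower bound for (SMPEC). By (\ref{cont}), $F$ is Lipschitz on $C$ with constant $1/8$. The result $y$ of an implicit step is therefore the fixed point of the contraction
\[
T(u)=(I+\partial\varphi+N_C)^{-1}(x-\lambda F(u))
\]
of $C$. Put $q=1+\lceil\log_8(2/\theta)\rceil=O(\log m)$. For any $u^1\in C$, the iterates $u^{i+1}=T(u^i)$ satisfy $\|u^q-y\|\le\theta/2$.

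Suppose that the method uses at most $(m-1)/q$ operations. We modify the auxiliary run of Lemma \ref{blind}. Each implicit step is replaced by the $q$ queries $u^1,\dots,u^q$, computed from the auxiliary answers. If $u^q$ is the $k$-th query of the run, the method is then given the result of the implicit step for $F^k$. This result involves only $j_1,\dots,j_k$, so the event $E$ still has probability at least $3/4$.

On $E$ all queries receive true values of $F$, and the $k$-hidden entries of $u^q$ have absolute value at most $\theta/2$. Hence the true result $y$ is $k$-blind, and $F(y)=F^k(y)$. By uniqueness, $y$ is also the result for $F^k$. So the two runs agree on $E$. The output is then $m$-blind and is not an $(\ve,\delta)$-solution. Since $m\asymp N$, the proof is complete.
\end{proof}

\section{Conclusion}

The monotone plus property appeared in \cite{DDDP2} as a hypothesis in a convergence proof. We have seen that on compact sets its modulus, together with the modulus of continuity, determines the dimension-free cost of (SMPEC) when feasibility is measured by the dual gap function. The optimal order is attained without computing that function. The following questions remain open here.
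\begin{enumerate}
\item Corollary \ref{free} pays a logarithmic factor for not knowing $\omega$. We do not know whether some unbounded factor is necessary.
\item Our bounds concern $g_D$ and the excess of $f$ over $f^*$. They give no rate for the distance to $S_1$. It would be useful to know how $\omega$ interacts with error bounds for the lower level.
\item The modulus $\omega_F$ does not tend to zero for discontinuous maps. Set-valued paramonotone operators, which include the subdifferentials arising in the non-smooth simple bilevel problem, therefore call for a different quantity.
\end{enumerate}

\end{document}
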